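\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ropt}{\rho_{\mathrm{opt}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\adj}{adj}

\title{Optimal robustness of passive discrete-time systems\\ under real perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehrmann and Van Dooren constructed realizations of a strictly passive discrete-time transfer function whose passivity radius is at least a shift parameter $\Xi$. We study the largest radius over all real realizations of a nonconstant real transfer function, for constant real perturbations measured in the 2-norm. We characterize when it equals $\Xi$, and we determine how large it can be as $\Xi\to0$. For degree at most $n$, with $n\ge2$ fixed, the sharp order is $\Xi^{(2n-1)/(3n-2)}$. Over all degrees, the sharp bound is asymptotic to $\big(3\pi\Xi^2/(4\ln(1/\Xi))\big)^{1/3}$.
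\end{abstract}

\section{Introduction}
The perturbations that a passive system can tolerate depend on the realization chosen for its transfer function. We study the best possible choice for discrete-time systems
\begin{equation}\label{system}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{m\times n}$, $D\in\R^{m\times m}$, and with nonconstant, strictly passive transfer function $\T(z)=C(zI-A)^{-1}B+D$. Rounding and modelling errors in such a system are real. Our robustness measure is therefore the \emph{real passivity radius}, the 2-norm of the smallest constant real perturbation of the four matrices that destroys strict passivity. We write $\ropt(\T)$ for its supremum over all real realizations.

Mehrmann and Van Dooren \cite{MV} associated a number $\Xi\in(0,1)$ with $\T$ and proved that certain normalized realizations have passivity radius at least $\Xi$, even for complex perturbations. Hence $\ropt(\T)\ge\Xi$. Their continuous-time analysis is in \cite{MVc}. Fast algorithms for $\Xi$ were developed in \cite{MitV}, and the construction was extended to descriptor systems in \cite{BPV}, again for complex perturbations. For a fixed realization, the complex radius is treated in \cite{OV}, related real and complex performance radii in \cite{HuQ}, and a numerical method for real perturbations is given in \cite{FGL}. Real and complex \emph{stability} radii are compared in \cite{HP,Lew,Qiu}. We are not aware of earlier work on the supremum of the real passivity radius over realizations.

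In this paper we sharpen the inequality $\ropt(\T)\ge\Xi$ in three ways, collected in Theorem~\ref{thm:main}. First, we characterize equality. For $m=1$ it holds exactly when $\T-\Xi$ has a pole or a zero of modulus $1-\Xi$. Whenever equality fails, the real normalized realizations of \cite{MV} already have radius larger than $\Xi$. Second, for McMillan degree at most $n$, where $n\ge2$, and small $\Xi$ we prove
\[
\ropt(\T)\le C_n\,\Xi^{\frac{2n-1}{3n-2}},
\]
and we construct realizations that reach this order. Thus $\Xi$ can underestimate the attainable robustness by an unbounded factor, already in degree two. Third, uniformly in $n$ and $m$,
\[
\ropt(\T)\le(1+o(1))\left(\frac{3\pi\,\Xi^2}{4\ln(1/\Xi)}\right)^{1/3}\qquad\text{as }\Xi\to0,
\]
and the constant is best possible.

Section~\ref{sec:prelim} recalls what we need from \cite{MV}. Section~\ref{sec:radius} defines the real radius and settles the case of equality. Upper bounds are derived in Section~\ref{sec:upper}, and Section~\ref{sec:max} contains the matching realizations and the main theorem. Section~\ref{sec:ex} gives two examples. An estimate for rational functions is deferred to the appendix.

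\section{Passive systems and their modes}\label{sec:prelim}
All models $\M=\{A,B,C,D\}$ are real, but vectors may be complex. We write $V^\TT$ and $V^\HH$ for the transpose and the conjugate transpose, $\|\cdot\|$ for the 2-norm, $\imath$ for the imaginary unit, and $\Arg$ for the principal argument.

A model is \emph{strictly passive} if all eigenvalues of $A$ lie in the open unit disc and $\T(z)+\T(z)^\HH>0$ for $|z|=1$. This is an open condition on the coefficients. A transfer function is strictly passive if its minimal realizations are. A \emph{mode} of $\M$ is a tuple $(\lambda,x,u,y)$ with
\[
\lambda x=Ax+Bu,\qquad y=Cx+Du,\qquad (x,u)\ne0 .
\]
The complex conjugate of a mode is a mode.

\begin{lemma}\label{lem:modes}
A model is strictly passive if and only if $\Re(u^\HH y)>0$ for all its modes with $|\lambda|\ge1$. In that case $D+D^\TT>0$.
\end{lemma}
\begin{proof}
The condition excludes modes with $|\lambda|\ge1$ and $u=0$, so $A$ is asymptotically stable. Then $y=\T(\lambda)u$, and strict passivity follows. For the converse and the last claim, apply the minimum principle to $\Re(u^\HH\T(\lambda)u)$ on $\{|\lambda|\ge1\}\cup\{\infty\}$.
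\end{proof}

Let $\M$ be minimal and strictly passive, of order $n\ge1$. Following \cite{MV}, put
\[
\T_\xi(z):=\frac{\T((1-\xi)z)-\xi I}{1-\xi},\qquad
\Xi:=\sup\{\xi\in[0,1)\mid \T_\xi\text{ is strictly passive}\},\qquad r:=1-\Xi .
\]
We use the following facts from \cite[Theorems 5.1 and 5.5]{MV}. One has $0<\Xi<1$. The function $\T_\Xi$ is passive, i.e., stable with positive semidefinite Hermitian part on the unit circle. Finally, there is an $X>0$ with
\begin{equation}\label{lmi}
W_\Xi(X):=\begin{bmatrix} rX&XA&XB\\ A^\TT X&rX&C^\TT\\ B^\TT X&C&D+D^\TT-2\Xi I\end{bmatrix}\ge0 .
\end{equation}
Taking real parts, we may assume that $X$ is real. We call a minimal realization \emph{$\Xi$-normalized} if $W_\Xi(I)\ge0$. These are the real realizations proposed in \cite[Theorem 5.6]{MV}. They are obtained as $\{TAT^{-1},TB,CT^{-1},D\}$ with $X=T^\TT T$.

For a mode of $\M$ we write $\tilde y:=y-\Xi u$.

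\begin{definition}
A mode of $\M$ is \emph{critical} if $|\lambda|=r$ and $\Re(u^\HH\tilde y)=0$. It is \emph{neutral} if it is critical and $u^\TT\tilde y=0$.
\end{definition}

For a critical mode, the supply $u_k^\TT\tilde y_k$ of the associated real trajectory, divided by $r^{2k}$, has mean zero. For a neutral mode it vanishes at every step. Both notions are invariant under state space transformations.

Critical modes always exist. Indeed, by openness $\T_\Xi$ is not strictly passive. So either $A$ has an eigenvalue of modulus $r$, and we take $u=0$, or the Hermitian part of $\T(\lambda)-\Xi I$ is singular at some $\lambda$ with $|\lambda|=r$.

Associate the vector $v=(-\lambda x/r,\,x,\,u)$ with a mode. For two modes, multiplying out gives
\begin{equation}\label{green}
v_0^\HH W_\Xi(X)v=u_0^\HH\tilde y+\tilde y_0^\HH u-r^{-1}(\bar\lambda_0\lambda-r^2)\,x_0^\HH Xx .
\end{equation}
Hence every mode satisfies
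\begin{equation}\label{energy}
2r\,\Re(u^\HH\tilde y)\ge(|\lambda|^2-r^2)\,x^\HH Xx .
\end{equation}
If $(\lambda_0,x_0,u_0,y_0)$ is critical, then $v_0^\HH W_\Xi(X)v_0=0$ and so $W_\Xi(X)v_0=0$. It follows that
\begin{equation}\label{kernel}
r(u_0^\HH\tilde y+\tilde y_0^\HH u)=\bar\lambda_0(\lambda-\lambda_0)\,x_0^\HH Xx,\qquad
2r\,u_0^\TT\tilde y_0=(\lambda_0^2-r^2)\,x_0^\TT Xx_0 .
\end{equation}
The first identity holds for every mode $(\lambda,x,u,y)$. The second comes from pairing the critical mode with its conjugate.

\section{The real passivity radius}\label{sec:radius}
We identify a perturbation of $\M$ with the matrix $\Delta=\left[\begin{smallmatrix}\Delta_A&\Delta_B\\ \Delta_C&\Delta_D\end{smallmatrix}\right]$.

\begin{definition}
The \emph{real passivity radius} of $\M$ is
\[
\rho^\R_\M:=\min\{\|\Delta\|\mid\Delta\text{ is real and }\M+\Delta\text{ is not strictly passive}\}.
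\]
Its supremum over all real realizations of $\T$, of any order, is denoted by $\ropt(\T)$.
\end{definition}

\begin{remark}\label{rem:minimal}{\rm
Nonminimal realizations bring no advantage. After an orthogonal state space transformation, any model has the Kalman form
\[
A=\begin{bmatrix}*&*&*\\0&A_2&*\\0&0&*\end{bmatrix},\qquad
B=\begin{bmatrix}*\\B_2\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&C_2&*\end{bmatrix},
\]
with $\{A_2,B_2,C_2,D\}$ minimal. Padding a perturbation of the minimal part with zeros preserves its norm and this form. If the large perturbed model is strictly passive, then so is the small one.}
\end{remark}

Given a critical mode, the perturbation $\diag(\Xi\lambda r^{-1}I,-\Xi I)$ of norm $\Xi$ destroys strict passivity. But it is not real unless $\lambda$ is. As in the theory of the real stability radius \cite{Qiu}, we work instead in the plane spanned by $\Re x$ and $\Im x$.

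For $\mu=t+\imath s$ with $s>0$ and $|\mu|<1$, and for $x\neq0$, put
\[
s_0:=\sqrt{1-t^2},\qquad \ell:=\frac{1-|\mu|^2}{2ss_0},\qquad
\gamma:=\left(\frac{\|x\|^2-|x^\TT x|}{\|x\|^2+|x^\TT x|}\right)^{1/2},
\]
and let $\delta=\delta(\mu,x)$ be the nonnegative solution of
\begin{equation}\label{delta}
\gamma\delta^2+(1+\gamma^2)s\,\delta=\gamma(1-|\mu|^2).
\end{equation}
With $\delta:=0$ for $|\mu|\ge1$, this function is continuous for $\Im\mu>0$ and $x\ne0$.

\begin{lemma}\label{lem:rot}
Let $(\mu,x,u,y)$ be a mode of a model $\{A,B,C,D\}$ with $x\ne0$, $\Im\mu>0$ and $|\mu|<1$. Then $\delta\le s_0-s\le\ell$. Moreover, there are a real skew-symmetric matrix $S$ with $\|S\|=\delta$ and an angle $\vartheta\in[0,\pi/2)$ with $\vartheta^2\le\ell^2-\delta^2$, such that strict passivity of $\{A+S,B,C,D\}$ implies
\begin{equation}\label{sector}
\Re(u^\HH y)>-|u^\TT y|\sin\vartheta .
\end{equation}
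\end{lemma}
\begin{proof}
After multiplying the mode by a complex number, we have $x=x_1+\imath x_2$ with real orthogonal vectors of norms $\|x_1\|=1$ and $\|x_2\|=\gamma$. Split $u$ and $y$ into real and imaginary parts in the same way. Put $s_1:=s+\gamma\delta$ and $s_2:=s_0^2/s_1$. Equation \eqref{delta} says that $\gamma(s_2-s)=\delta$.

Let $S:=\delta\gamma^{-1}(x_1x_2^\TT-x_2x_1^\TT)$ if $\gamma>0$, and $S:=0$ if $\gamma=0$. In both cases $\|S\|=\delta$, $Sx_1=-(s_2-s)x_2$ and $Sx_2=(s_1-s)x_1$. Therefore
\[
(A+S)x_1+Bu_1=tx_1-s_2x_2,\qquad (A+S)x_2+Bu_2=s_1x_1+tx_2 .
\]
So $x':=\sqrt{s_1}\,x_1+\imath\sqrt{s_2}\,x_2$, with $u'$ and $y'$ defined likewise, gives a mode $(t+\imath s_0,x',u',y')$ of the perturbed model, and $|t+\imath s_0|=1$. If that model is strictly passive, then
\[
0<2\Re(u'^\HH y')=(s_1+s_2)\Re(u^\HH y)+(s_1-s_2)\Re(u^\TT y).
\]
This yields \eqref{sector} with $\sin\vartheta=|s_1-s_2|/(s_1+s_2)$, that is, $\cos\vartheta=2s_0/(s_1+s_2)$. From $(s_1-s)(s_2-s)=\delta^2$ we get $s(s_1+s_2)=s_0^2+s^2-\delta^2$, and thus
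\[
\vartheta^2\le2\Big(\frac1{\cos\vartheta}-1\Big)=\frac{(s_0-s)^2-\delta^2}{ss_0}.
\]
The remaining claims follow, since $ss_0\le1$ and $\ell\ge(s_0-s)/\sqrt{ss_0}$.
\end{proof}

We can now decide when the bound $\Xi$ is exact.

\begin{theorem}\label{thm:equal}
Let $\T$ be real, nonconstant and strictly passive. Then
\[
\Xi\le\ropt(\T)\le\sqrt{\Xi(2-\Xi)} .
\]
If a minimal realization has a neutral mode, then $\ropt(\T)=\Xi$, and every $\Xi$-normalized realization attains this value. Otherwise every $\Xi$-normalized realization $\M$ has $\rho^\R_\M>\Xi$.
\end{theorem}
\begin{proof}
For the upper bounds we may assume that $\M$ is minimal, by Remark~\ref{rem:minimal}. Take a critical mode, and let $\rho=\sqrt{1-r^2}\ge\Xi$. For one choice of sign, $|\lambda\pm\rho|\ge1$. By Lemma~\ref{lem:modes}, $\diag(\pm\rho I,-\Xi I)$ then destroys strict passivity. Hence $\rho_\M^\R\le\sqrt{\Xi(2-\Xi)}$.

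Suppose that the mode is neutral. We again use a block diagonal perturbation with $\Delta_D=-\Xi I$. If $x=0$, then $\lambda$ can be replaced by $1$, and $\Delta_A=0$ suffices. If $\lambda=\pm r$, take $\Delta_A=\pm\Xi I$. Otherwise we may assume that $\lambda=re^{\imath\phi}$ with $0<\phi<\pi$. The model $\{A+\Xi\cos\phi\,I,B,C,D-\Xi I\}$ has the mode $(\cos\phi+\imath r\sin\phi,x,u,\tilde y)$, for which both sides of \eqref{sector} vanish. By Lemma~\ref{lem:rot}, strict passivity fails after adding a skew-symmetric $S$ with $\|S\|\le s_0-s=\Xi\sin\phi$. Since $\|\Xi\cos\phi\,I+S\|\le\Xi$, we have $\rho^\R_\M\le\Xi$ in all cases.

Now let $\M$ be $\Xi$-normalized. Suppose that $\M+\Delta$ is not strictly passive, where $\Delta$ is real and $\|\Delta\|\le\Xi$. We show that then $\|\Delta\|=\Xi$ and $\M$ has a neutral mode, which completes the proof. There is a mode $(z,x,u,y')$ of $\M+\Delta$ with $|z|\ge1$ and $\Re(u^\HH y')\le0$. Put $\zeta=z/|z|$, $w=(x,u)$, $w'=(\zeta x,-u)$ and $v=(-\zeta x,x,u)$. Then
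\[
0\le\tfrac12v^\HH W_\Xi(I)v=(1-|z|)\|x\|^2+\Re(u^\HH y')+\big(\Re(w'^\HH\Delta w)-\Xi\|w\|^2\big).
\]
The three terms on the right are nonpositive, so they vanish. Thus $\Delta w=\Xi w'$, $\|\Delta\|=\Xi$ and $W_\Xi(I)v=0$. The first block row of the last equation shows that $(r\zeta,x,u,Cx+Du)$ is a mode of $\M$, and it is critical by \eqref{green}.

Since $\Delta$ is real and attains its norm at $w$, we have $\Delta^\TT\Delta w=\Xi^2w$. Hence $w'^\TT w'=w^\TT w$, that is, $(\zeta^2-1)x^\TT x=0$. By \eqref{kernel} the mode is neutral.
\end{proof}

\begin{remark}\label{rem:siso}{\rm
For $m=1$, a mode with $|\lambda|=r$ is neutral exactly when $u=0$ or $\tilde y=0$. So $\ropt(\T)=\Xi$ if and only if $\T-\Xi$ has a pole or a zero of modulus $1-\Xi$.}
\end{remark}

\section{Bounding the real passivity radius}\label{sec:upper}
The square root in Theorem~\ref{thm:equal} is not of the correct order. To improve it, we assume throughout this section that
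\begin{equation}\label{standing}
\M\text{ is minimal and strictly passive, of order }n\ge1,\qquad \Xi\le\rho<\rho^\R_\M ,
\end{equation}
and we bound $\Xi$ from below in terms of $\rho$. The first step removes the dependence on $m$.

\begin{lemma}\label{lem:scalar}
There is a minimal real model $\{\hat A,\hat B,\hat C,\hat D\}$ with one input and one output, of order between $1$ and $n$, and with transfer function $F$, such that
\begin{enumerate}
\item $\{\hat A+\Delta_A,\hat B,\hat C,\hat D\}$ is strictly passive for all real $\Delta_A$ with $\|\Delta_A\|\le\rho$,
\item $\Re F(\lambda)\ge0$ for $|\lambda|>r$,
\item $F(\lambda_0)=\imath$ for some $\lambda_0$ with $|\lambda_0|=r$ and $\Im\lambda_0>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a critical mode $(\lambda_0,x_0,u_0,y_0)$. It is not neutral, by Theorem~\ref{thm:equal}, so $\lambda_0$ is not real, by \eqref{kernel}. After conjugating and scaling, $\Im\lambda_0>0$ and $u_0^\TT\tilde y_0=\imath$.

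Write $(u_0,\tilde y_0)=w_1+\imath w_2$ with $w_1,w_2\in\R^{2m}$, and consider the quadratic form $Q(u,\tilde y)=u^\TT\tilde y$ on $\R^{2m}$. The relations $\Re(u_0^\HH\tilde y_0)=0$ and $u_0^\TT\tilde y_0=\imath$ give $Q(aw_1+bw_2)=ab$. By Witt's extension theorem, a real linear isometry $(u,\tilde y)\mapsto(\hat u,\hat y)$ of $Q$ maps $w_1$ to $(e_1,0)$ and $w_2$ to $(0,e_1)$, where $e_1$ is the first unit vector. On complex vectors it preserves the Hermitian form $u'^\HH\tilde y+\tilde y'^\HH u$.

Substituting $\tilde y=Cx+(D-\Xi I)u$, we get $\hat u=G_1u+G_2x$ with real $G_1,G_2$. If $u$ is real and $G_1u=0$, then $u^\TT(D-\Xi I)u=0$. As $\{A,B,C,D-\Xi I\}$ is strictly passive, this forces $u=0$. So $G_1$ is invertible.

We now restrict $\hat u$ to multiples $\upsilon e_1$ by setting $u=G_1^{-1}(\upsilon e_1-G_2x)$, and take $\upsilon$ as the input and $e_1^\TT\hat y$ as the output. This defines a scalar model with state matrix $A-BG_1^{-1}G_2$. If $\Delta_A$ is added to that matrix, each mode of the scalar model gives a mode of $\{A+\Delta_A,B,C,D-\Xi I\}$ with the same $\lambda$ and $x$, and with $\Re(u^\HH\tilde y)=\Re(\bar\upsilon\,e_1^\TT\hat y)$. Property 1 follows from Lemma~\ref{lem:modes}, and property 2 from \eqref{energy}.

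For $\lambda=(1+\tau)\lambda_0$ with small $\tau>0$, take the mode with $\upsilon=1$. Then \eqref{energy} and \eqref{kernel} give
\[
r\tau\,x^\HH Xx\le\Re F(\lambda)\le|F(\lambda)-\imath|,\qquad F(\lambda)-\imath=r\tau\,x_0^\HH Xx .
\]
By the Cauchy--Schwarz inequality, $|F(\lambda)-\imath|\le r\tau\,x_0^\HH Xx_0$. Letting $\tau\to0$ proves property 3, which also shows that the real function $F$ is not constant. Finally we pass to the minimal part as in Remark~\ref{rem:minimal}.
\end{proof}

We study $F$ through its phase. For $\Im z>0$ define the harmonic function
\[
\beta(z):=\arctan\frac{1-|z|^2}{2\Im z}=\Arg\frac{z-1}{z+1}-\frac\pi2 .
\]
After a bilinear transformation, Brune's angle inequality \cite{Brune} reads as follows. If $G\not\equiv0$ is real rational and $\Re G\ge0$ for $|z|>1$, then
\begin{equation}\label{brune}
|\Arg G(z)|\le\pi/2+\beta(z)\qquad(|z|>1,\ \Im z>0).
\end{equation}
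The function
\[
h(z):=\pi/2+\beta(z)-\Arg F(rz)
\]
is harmonic near every point of the upper half plane at which $F(rz)\notin(-\infty,0]\cup\{\infty\}$. For $|z|>1$ it is bounded and, by \eqref{brune}, nonnegative. On the upper unit semicircle we write
\[
\zeta_t:=t+\imath\sqrt{1-t^2},\qquad h_*(t):=h(\zeta_t),\qquad \lambda_0=r\zeta_{t_0}.
\]
Then $h_*\ge0$ is defined for all but finitely many $t\in(-1,1)$, and $h_*(t_0)=0$.

\begin{lemma}\label{lem:lens}
We have $h_*(t)\ge\arctan(\rho|t|-\Xi/r)$. In particular $|t_0|\le\Xi/(r\rho)$.
\end{lemma}
\begin{proof}
We may assume that $\rho|t|>\Xi/r$. Let $\mu=r\zeta_t\pm\rho$, with the sign of $t$. Then $|\mu|^2-1\ge2r(\rho|t|-\Xi/r)$ and $0<\Im\mu\le r$. The number $F(r\zeta_t)$ is the value at $\mu$ of the transfer function of the strictly passive model $\{\hat A\pm\rho I,\hat B,\hat C,\hat D\}$. So \eqref{brune} gives $h_*(t)\ge-\beta(\mu)$, and the claim follows.
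\end{proof}

Write $F(rz)=p(z)/q(z)$ with coprime real polynomials of degree at most $n$. Then
\begin{equation}\label{EO}
p(\zeta_t)\overline{q(\zeta_t)}=E(t)+\imath\sqrt{1-t^2}\,N(t),\qquad \deg E\le n,\quad\deg N\le n-1,
\end{equation}
with real polynomials $E$ and $N$.

\begin{lemma}\label{lem:double}
The polynomials $E$ and $N$ are nonzero, $E\ge0$ on $[-1,1]$, and $(t-t_0)^2$ divides $E$. In particular, \eqref{standing} implies $n\ge2$.
\end{lemma}
\begin{proof}
Properties 2 and 3 of Lemma~\ref{lem:scalar} give $E\ge0$, $E(t_0)=0$ and $N(t_0)>0$, where $|t_0|<1$. Since $r+\rho\ge1$, property 1 with $\Delta_A=\rho I$ gives $0<F(r)<\infty$. Hence $E(1)>0$.
\end{proof}

Lemma~\ref{lem:lens} uses only multiples of the identity as perturbations. It bounds from below the integral
\[
J(K,\eps):=\int_{K\eps\le|t|\le1/K}\frac{h_*(t)}{t^2}\,dt .
\]
The next lemma is the main step. It uses skew-symmetric perturbations to control $h$ on part of the unit disc, and this bounds $J$ from above.

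\begin{lemma}\label{lem:key}
For every $\eta\in(0,1)$ there are $K\ge4$ and $\eps_0>0$, depending only on $\eta$, such that
\[
0<\eps\le\eps_0,\quad \rho\le\eps_0\eps^2,\quad \Xi\le(1-\eta)\rho\eps
\qquad\Longrightarrow\qquad J(K,\eps)<(1+\eta)\frac\pi2\eps^2 .
\]
\end{lemma}
\begin{proof}
Choose $K\ge4$ with $(1+\eta)\big((1+3/K)^{-2}-K^{-2}\big)\ge1$, and put $L:=\sqrt{72/\eta}$. Suppose that the hypotheses hold and the conclusion fails. Below, $o(\cdot)$ refers to $\eps_0\to0$ with $\eta$ fixed, and is uniform in all other data.

\emph{Step 1: local coordinates.} Put $\psi:=\Xi/(\rho\eps)\le1-\eta$ and $\chi:=t_0/\eps$. By Lemma~\ref{lem:lens}, $|\chi|\le1-\eta/2$ for small $\eps_0$. For $w$ in the rectangle $\mathcal B:=\{-2\le\Re w\le1,\ |\Im w|\le L\}$, let
\[
z:=\zeta_{t_0}(1+\rho w/\eps),\qquad \mu:=rz+\chi\rho,\qquad H(w):=\frac{h(z)}{\rho\eps}-\frac{\Re w}2 .
\]
Then $H(0)=0$. Since $\rho/\eps=o(\eps)$, both $z$ and $\mu$ equal $\imath+\chi\eps+o(\eps)$. From the definition of $\beta$ and the identity
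\[
\tan\beta(\mu)-\tan\beta(z)=\frac{\Xi(1+r|z|^2)-2r\chi\rho\,\Re z-\chi^2\rho^2}{2r\,\Im z}
\]
we obtain
\begin{equation}\label{betas}
\beta(z)=\frac\rho\eps\big(-\Re w+o(1)\big),\qquad \beta(\mu)-\beta(z)=\rho\eps\big(\psi-\chi^2+o(1)\big).
\end{equation}

\emph{Step 2: a region where $H$ is harmonic.} The model $\{\hat A+\chi\rho I,\hat B,\hat C,\hat D\}$ stays strictly passive when a real skew-symmetric matrix of norm at most $\rho':=\rho\sqrt{1-\chi^2}$ is added to its state matrix. It has the mode $(\mu,x,u,y)$ with
\[
x=\adj(rzI-\hat A)\hat B,\qquad u=\det(rzI-\hat A),\qquad y=\hat Cx+\hat Du ,
\]
and $F(rz)=y/u$. Here $x\neq0$, for otherwise $u=y=0$, which contradicts minimality. So $\delta(w):=\delta(\mu,x)$ is continuous on $\mathcal B$. Let $Z$ be the set of interior points of $\mathcal B$ with $\delta(w)<\rho'$.

For $|\mu|<1$ we have $\delta\le\ell=\tan\beta(\mu)/\sqrt{1-(\Re\mu)^2}$. At $w=0$ we have $\beta(z)=0$, so $\delta(0)=O(\rho\eps)$ by \eqref{betas}. Thus $0\in Z$ for small $\eps_0$.

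Let $w\in\overline Z$. If $|\mu|\ge1$, then $F(rz)$ is finite with positive real part, and $\Arg F(rz)\le\pi/2+\beta(\mu)$ by \eqref{brune} and continuity. Then \eqref{betas} gives $H(w)\ge\chi^2-\psi-\frac12-o(1)$.

If $|\mu|<1$, then \eqref{sector} shows that $uy\ne0$ and $|\Arg F(rz)|<\pi/2+\vartheta<\pi$, where $\vartheta\le\ell-\delta^2/(2\ell)$. Put $d:=\eps\ell/\rho>0$. Since $\beta(\mu)^2=o(\eps^2)$ and $\Re\mu=\chi\eps+o(\eps)$, we have
\[
d=-\Re w+o(1),\qquad \ell-\beta(\mu)=\rho\eps\big(\chi^2d/2+o(1)\big).
\]
Together with $h(z)\ge\beta(z)-\vartheta$ and \eqref{betas}, this gives
\begin{equation}\label{Hlow}
H(w)\ge\chi^2-\psi+\frac{(1-\chi^2)d}2+\frac{\delta(w)^2}{2\rho^2d}-o(1).
\end{equation}
The two cases show that $H$ is harmonic near $\overline Z$, and that $H\ge-2$ on $\overline Z$ for small $\eps_0$.

\emph{Step 3: boundary values.} If $w\in\overline Z$ has $\delta(w)=\rho'$ or $\Re w=-2$, then $|\mu|<1$. We use $d+1/d\ge2$ in the first case and $d=2+o(1)$ in the second. In both, \eqref{Hlow} yields
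\begin{equation}\label{Heta}
H(w)\ge1-\psi-o(1)\ge\eta-o(1).
\end{equation}

Next let $\Re w=1$, so that $|z|^2-1\ge2\rho/\eps$. On $\{|z|>1,\ \Im z>0\}$ the function $h$ is bounded, harmonic and nonnegative. By the maximum principle it dominates the Poisson integral of the odd extension of its values on the semicircle:
\[
h(z)\ge\frac{|z|^2-1}{2\pi}\int_{-1}^1\Big(\frac1{|z-\zeta_t|^2}-\frac1{|z-\bar\zeta_t|^2}\Big)\frac{h_*(t)\,dt}{\sqrt{1-t^2}} .
\]
The integrand is nonnegative. Since $|z-\imath|\le2\eps$, for $K\eps\le|t|\le1/K$ we have $|z-\zeta_t|\le(1+3/K)|t|$ and $|z-\bar\zeta_t|\ge1\ge K|t|$. By the choice of $K$,
\[
h(z)\ge\frac{\rho}{\pi\eps}\,\frac{J(K,\eps)}{1+\eta}\ge\frac{\rho\eps}2 .
\]
Thus $H\ge0$ on the side $\Re w=1$.

\emph{Step 4: comparison.} The harmonic polynomial
\[
V(w):=\frac\eta3(1-\Re w)-\frac3{L^2}\big(4-\Re(w^2)\big)
\]
satisfies $V\le\eta$ on $\mathcal B$, $V\le0$ on the side $\Re w=1$, and $V\le-2$ on the sides $|\Im w|=L$. Every point of $\partial Z$ lies on $\partial\mathcal B$ or has $\delta(w)=\rho'$. So Steps 2 and 3 give $H\ge V-o(1)$ on $\partial Z$. The minimum principle now yields $0=H(0)\ge V(0)-o(1)=\eta/6-o(1)$, which is false for small $\eps_0$.
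\end{proof}

For bounded degree, $h_*$ cannot stay close to the lower bound of Lemma~\ref{lem:lens} on all scales. The following lemma, proved in the appendix, quantifies this.

\begin{lemma}\label{lem:rational}
For $n\ge2$ and $K\ge4$ there is a $c=c(n,K)>0$ such that $0<\eps\le c$ and $\Xi\le r\rho\eps$ imply $J(K,\eps)\ge c\min\{1,\rho\,\eps^{-1/(n-1)}\}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume \eqref{standing}.
\begin{enumerate}
\item There is an $a_n>0$, depending only on $n$, such that $\Xi\ge a_n\,\rho^{(3n-2)/(2n-1)}$ if $\rho\le a_n$.
\item As $\rho\to0$ we have $\Xi^2\ge(1-o(1))\frac2\pi\rho^3\ln(1/\rho)$, uniformly in $\M$, $n$ and $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. By Lemma~\ref{lem:double}, $n\ge2$. Take $K$ from Lemma~\ref{lem:key} with $\eta=1/2$, and $c$ from Lemma~\ref{lem:rational}. Define $\eps$ by $\rho=(\pi/c)\,\eps^{2+1/(n-1)}$. As $\rho\to0$, both $\eps$ and $\rho/\eps^2$ tend to $0$, and $r\to1$. If $\rho$ is small and $\Xi\le\rho\eps/2$, the two lemmas give $\pi\eps^2\le J(K,\eps)<\frac34\pi\eps^2$. Hence $\Xi>\rho\eps/2$, which is the claim.

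2. Fix $\eta\in(0,1)$, take $K$ from Lemma~\ref{lem:key}, and put $\eps^2=\frac{1-\eta}{1+\eta}\cdot\frac2\pi\rho\ln(1/\rho)$. Again $\eps\to0$ and $\rho/\eps^2\to0$. Suppose that $\rho$ is small and $\Xi\le(1-\eta)\rho\eps$. Lemma~\ref{lem:key} gives $J(K,\eps)<(1-\eta)\rho\ln(1/\rho)$, whereas Lemma~\ref{lem:lens} gives
\[
J(K,\eps)\ge2\int_{K\eps}^{1/K}\frac{\arctan(\rho(t-\eps))}{t^2}\,dt=(2+o(1))\rho\ln\frac1\eps=(1+o(1))\rho\ln\frac1\rho .
\]
So $\Xi>(1-\eta)\rho\eps$ for all $\rho$ below a threshold that depends only on $\eta$. As $\eta$ is arbitrary, the claim follows.
\end{proof}

\section{Maximizing the real passivity radius}\label{sec:max}
We now construct realizations that match Theorem~\ref{thm:upper}. They consist of a delay that is weakly coupled to damped oscillators. The state vector of each mode on the unit circle is then almost a multiple of a real vector, which limits the effect of real perturbations near $z=\pm\imath$.

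\begin{lemma}\label{lem:construct}
Let $0<\sigma_1<\dots<\sigma_k\le1$ and $\omega_1,\dots,\omega_k,\rho,\theta>0$ satisfy
\begin{equation}\label{majorant}
\sum_{j=1}^k\omega_j\frac{t^2}{t^2+\sigma_j^2}\ge\rho(t-\theta)\qquad(0\le t\le1).
\end{equation}
Put
\[
\Omega:=\sum_j\omega_j,\qquad\kappa:=\sum_j\frac{\omega_j}{\sigma_j},\qquad
\xi:=\rho\Big(\theta+\sqrt{2(\kappa+\Omega)}+4\kappa+\frac{13\rho}{\sigma_1}\Big),
\]
and assume that $\kappa\le1$, $\rho\le\sigma_1/8$ and $\xi\le\sigma_1/4$. Then there is a real model $\M$ with $m=1$ and nonconstant transfer function such that $\rho^\R_\M>\rho$ and $\Xi\le\xi$. Its order is $2k+1$ if $\sigma_k<1$, and $2k$ if $\sigma_k=1$.
\end{lemma}
\begin{proof}
Let $\alpha_j:=\sqrt{(1-\sigma_j)/(1+\sigma_j)}$. Let $A_0$ be block diagonal with blocks $\alpha_j\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and let $b$ be the column with blocks $\sqrt{\omega_j(1-\alpha_j^2)}\left[\begin{smallmatrix}1\\0\end{smallmatrix}\right]$. If $\sigma_k=1$, then $\alpha_k=0$ and we delete the last coordinate. Define
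\begin{equation}\label{model}
A=\begin{bmatrix}\frac{1-\xi}{1+\Omega}&-\frac{b^\TT}{1+\Omega}\\[1mm] b&A_0\end{bmatrix},\qquad
B=\begin{bmatrix}\frac1{1+\Omega}\\[1mm]0\end{bmatrix},\qquad C=\begin{bmatrix}2(1-\xi)&0\end{bmatrix},\qquad D=1 .
\end{equation}
The transfer function of this model is
\[
\T^0(z)=\frac{zg(z)+1-\xi}{zg(z)-(1-\xi)},\qquad
g(z):=1+\Omega+\frac{b^\TT(zI-A_0)^{-1}b}z=1+\sum_j\omega_j\frac{z^2+1}{z^2+\alpha_j^2}.
\]
For $|z|=1$ and $t=\Re z$ we have
\[
\Re\frac{z^2+1}{z^2+\alpha_j^2}=\frac{2(1+\alpha_j^2)t^2}{(1-\alpha_j^2)^2+4\alpha_j^2t^2}\ge\frac{t^2}{t^2+\sigma_j^2}.
\]
So $\Re g(z)\ge1+\rho(|t|-\theta)$ on the unit circle. By the minimum principle, also $\Re g\ge1$ for $|z|\ge1$. An eigenvalue of $A$ with $|z|\ge1$ would satisfy $zg(z)=1-\xi$, so $A$ is asymptotically stable.

For $|z|=1$ put $p_\pm:=(zI\mp A_0)^{-1}b$. The blocks of $p_\pm$ are $\sqrt{\omega_j(1-\alpha_j^2)}\,(z,\pm\alpha_j)/(z^2+\alpha_j^2)$. Hence $\|p_\pm\|^2\le\kappa$ and $|p_\pm^\TT p_\pm|\le\Omega$, and therefore
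\begin{equation}\label{realpart}
\|\Re(\bar zp_\pm)\|^2\le(\kappa+\Omega)/2 .
\end{equation}
Moreover $\|(zI-A_0)^{-1}\|\le1/(1-\alpha_1)\le2/\sigma_1$.

Let $\Delta_A=[\Delta_{ij}]$ be real, partitioned like $A$, with $\|\Delta_A\|\le\rho$. Consider a mode $(z,x,u,y)$ of $\{A+\Delta_A,B,C,D\}$ with $|z|=1$. Write $x=(a,\hat x)$, $\Delta_Ax=(e,f)$ and $v:=u+(1-\xi)a$. Then
\[
\hat x=p_+a+(zI-A_0)^{-1}f,\qquad v=zg(z)a-(1+\Omega)e+p_-^\TT f,\qquad \Re(\bar uy)=|v|^2-(1-\xi)^2|a|^2 .
\]
The first equation gives $\|\hat x-p_+a\|\le(2\rho/\sigma_1)(|a|+\|\hat x\|)$, where $2\rho/\sigma_1\le1/4$. So $a=0$ would imply $x=0$ and $u=0$, and we may take $a=1$. Then $\|\hat x\|\le2$, $\|\hat x-p_+\|\le6\rho/\sigma_1$ and $|e|\le3\rho$. Since $\Omega\le\kappa\le1$, it follows that
\[
\bar zv=g(z)-\bar z\Delta_{11}-\Delta_{12}(\bar zp_+)+(\bar zp_-)^\TT\Delta_{21}+R,
\]
\[
|R|\le\Omega|e|+\rho\|\hat x-p_+\|+\rho\sqrt\kappa\,\|\hat x\|\le4\rho\kappa+12\rho^2/\sigma_1 .
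\]
Because $\Delta_A$ is real, \eqref{realpart} yields
\[
\Re(\bar zv)\ge1+\rho(|t|-\theta)-\rho|t|-\rho\sqrt{2(\kappa+\Omega)}-|R|>1-\xi .
\]
Thus $\Re(\bar uy)>0$. In particular, none of the matrices $A+\Delta_A$ has an eigenvalue on the unit circle, and by continuity they are all asymptotically stable. So all the models $\{A+\Delta_A,B,C,D\}$ are strictly passive.

These models form a compact set, and strict passivity is an open condition. Hence for large $\Lambda$, the model $\{A+\Delta_A,B+\Delta_B/\Lambda,C+\Delta_C/\Lambda,D+\Delta_D/\Lambda^2\}$ is strictly passive for every real $\Delta$ with $\|\Delta\|\le\rho$. This means that $\M:=\{A,\Lambda B,\Lambda C,\Lambda^2D\}$, with transfer function $\T=\Lambda^2\T^0$, has $\rho^\R_\M>\rho$.

Finally let $z=\imath(1-\xi)$. Then $0\le z^2+1\le2\xi$ and $-(z^2+\alpha_j^2)\ge\sigma_1-2\xi\ge2\xi$. So $0\le g(z)\le1$, and $\T(z)$ is finite with $\Re\T(z)\le0$. If $\Xi>\xi$, then \eqref{energy} for a minimal realization would give $\Re\T(z)\ge\Xi>0$. Hence $\Xi\le\xi$.
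\end{proof}

To state the main result, define for $n\in\{2,3,\dots\}\cup\{\infty\}$
\[
\mathcal R_n(\xi):=\sup\{\ropt(\T)\mid \Xi(\T)\le\xi,\ 1\le\deg\T\le n\}.
\]
Here $\T$ ranges over the real rational strictly passive functions of all sizes $m\times m$, and $\deg$ is the McMillan degree. We choose the parameters in Lemma~\ref{lem:construct} with two devices from the rational approximation of $|t|$. These are geometrically spaced nodes, as in Newman \cite{Newman}, and the classical formula $|t|=\frac2\pi\int_0^\infty t^2(t^2+\sigma^2)^{-1}d\sigma$.

\begin{theorem}\label{thm:main}
For constant real perturbations in the 2-norm, the following hold.
\begin{enumerate}
\item A nonconstant real rational strictly passive $\T$ has $\ropt(\T)=\Xi$ if and only if its minimal realizations have a neutral mode. This is always the case in degree one. If there is no neutral mode, every $\Xi$-normalized realization has real passivity radius larger than $\Xi$.
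\item For each $n\ge2$ there are $c_n,C_n>0$ such that, for all sufficiently small $\xi>0$,
\[
c_n\,\xi^{\frac{2n-1}{3n-2}}\le\mathcal R_n(\xi)\le C_n\,\xi^{\frac{2n-1}{3n-2}} .
\]
\item As $\xi\to0$,
\[
\mathcal R_\infty(\xi)=(1+o(1))\left(\frac{3\pi\,\xi^2}{4\ln(1/\xi)}\right)^{1/3}.
\]
\end{enumerate}
The lower bounds in 2 and 3 are reached by systems with one input and one output.
\end{theorem}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:equal}, Remark~\ref{rem:minimal} and Lemma~\ref{lem:double}.

For the lower bound in part 2, let $\nu>0$ be small and choose
\[
k=\lfloor n/2\rfloor,\qquad\sigma_j=\nu^{n-2j},\qquad\omega_j=2\nu^{2n-2}\sigma_j,\qquad\rho=\nu^{2n-1},\qquad\theta=\nu^{n-1}.
\]
Every $t\in[\theta,1]$ lies in an interval $[\nu\sigma_j,\sigma_j/\nu]$, on which $\sigma_jt/(t^2+\sigma_j^2)\ge\nu/2$. So the $j$th term in \eqref{majorant} is at least $\rho t$, and \eqref{majorant} holds. Further, $\Omega\le\kappa\le n\nu^{2n-2}$ and $\rho/\sigma_1=\nu^{n+1}$. For small $\nu$, Lemma~\ref{lem:construct} gives a model of order $n$ with $\rho^\R_\M>\nu^{2n-1}$ and $\Xi=O(\nu^{3n-2})$.

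For the lower bound in part 3, let $\rho$ be small and choose
\[
k=\lceil\rho^{-1/2}\rceil,\qquad\sigma_j=\frac jk,\qquad\theta=\frac1k,\qquad
\omega_j=\frac{2\rho}{\pi k}\quad(j<k),\qquad\omega_k=\frac{2\rho}{\pi k}+2\rho .
\]
For $0\le t\le1$ we have
\[
\frac1k\sum_{j=1}^k\frac{t^2}{t^2+\sigma_j^2}\ge\int_{1/k}^1\frac{t^2\,d\sigma}{t^2+\sigma^2}\ge\frac\pi2t-\frac1k-t^2 .
\]
The extra weight in $\omega_k$ contributes at least $\rho t^2$, so \eqref{majorant} holds. Here $\Omega=O(\rho)$ and $\kappa=\frac\rho\pi\ln(1/\rho)+O(\rho)$, while $\theta$ and $\rho/\sigma_1$ are $O(\sqrt\rho)$. Lemma~\ref{lem:construct} gives a model with $\rho^\R_\M>\rho$ and
\[
\Xi\le(1+o(1))\,\Gamma(\rho),\qquad \Gamma(\rho):=\Big(\frac2\pi\rho^3\ln\frac1\rho\Big)^{1/2}.
\]
Near $0$ the function $\Gamma$ is increasing, and its inverse is asymptotic to $\big(3\pi\xi^2/(4\ln(1/\xi))\big)^{1/3}$. This proves the lower bound.

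For the upper bounds, let $n\ge2$ be finite or infinite. By Theorem~\ref{thm:equal}, $\mathcal R_n(\xi)\to0$ as $\xi\to0$, and by the lower bounds $\mathcal R_n(\xi)>\xi$ for small $\xi$. For each $\rho$ with $\xi\le\rho<\mathcal R_n(\xi)$, Remark~\ref{rem:minimal} provides a model of order at most $n$ that satisfies \eqref{standing} and $\Xi\le\xi$. We apply Theorem~\ref{thm:upper} and let $\rho$ increase to $\mathcal R_n(\xi)$. For part 2 we also use that the exponent $(3n-2)/(2n-1)$ increases with $n$.
\end{proof}

\begin{remark}{\rm
The orders in parts 2 and 3 are the same for the Frobenius norm. Suppose that $\M+\Delta$ has a mode that violates the condition of Lemma~\ref{lem:modes}. Let $\Pi$ be the orthogonal projector onto the span of the real and imaginary parts of $(x,u)$. Then $\M+\Delta\Pi$ has the same mode, and $\Delta\Pi$ has rank at most two. So the two real radii differ by a factor of at most $\sqrt2$.}
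\end{remark}

\section{Two scalar examples}\label{sec:ex}
Strict inequality occurs for very simple systems. Let $\T(z)=d+z^{-1}+z^{-2}$ with $d>9/8$. Then
\[
\Re\T(re^{\imath\phi})=d+\frac{\cos\phi}r+\frac{2\cos^2\phi-1}{r^2}
\]
is minimal only at $\cos\phi=-r/4$, and $\Xi$ is the solution in $(0,1)$ of $\Xi=d-\frac18-(1-\Xi)^{-2}$. At the minimizers, $\Im\T=-\sin\phi/(2r)\neq0$. So $\T-\Xi$ has neither a pole nor a zero of modulus $r$, and $\ropt(\T)>\Xi$ by Remark~\ref{rem:siso}.

For $n=2$, the construction in Section~\ref{sec:max} gives
\[
\T(z)=\Lambda^2\,\frac{(1+2\nu^2)z^2+(1-\xi)z+2\nu^2}{(1+2\nu^2)z^2-(1-\xi)z+2\nu^2},\qquad
\xi=\nu^4\big(1+\sqrt8+8\nu+13\nu^2\big).
\]
Let $0<\nu\le1/50$, and let $\Lambda$ be sufficiently large. The radius guaranteed by \cite{MV} is then $\Xi\le4\nu^4$, whereas the scaled realization \eqref{model} tolerates all real perturbations of norm at most $\nu^3$.

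\section{Conclusion}
For real systems and constant real perturbations in the 2-norm, the bound $\Xi$ of Mehrmann and Van Dooren is the optimal passivity radius exactly when a neutral mode exists. For small $\Xi$, we have determined how far the optimum can exceed this bound: up to constant factors for each bound on the degree, and with the exact constant when the degree is unrestricted. We have not obtained a formula for $\ropt(\T)$, or an optimal realization, for an individual transfer function without a neutral mode.

\section*{Appendix: Proof of Lemma~\ref{lem:rational}}
The constants $c_1,c_2,\dots$ below are positive and depend only on $n$ and $K$. By Lemma~\ref{lem:lens}, $|t_0|\le\eps$ and $h_*(t)\ge\arctan(\rho(|t|-\eps))$. By \eqref{EO},
\[
\tan h_*(t)=\frac{E(t)}{\sqrt{1-t^2}\,N(t)}\quad\text{if }N(t)>0,\qquad h_*(t)\ge\frac\pi2\quad\text{if }N(t)<0 .
\]
Using Lemma~\ref{lem:double}, write $E(t_0+\tau)=\tau^2E_1(\tau)$ and $N(t_0+\tau)=N_1(\tau)$. The polynomial $E_1N_1$ is nonzero and has degree at most $2n-3$. Call $\tau\in[2K\eps,1/(4K)]$ \emph{regular} if no complex root of $E_1N_1$ has modulus in $(\tau/4,4\tau)$. For regular $\tau$, the intervals $t_0\pm[\tau,2\tau]$ lie in the range of integration of $J$, and $|t|\le3\tau$ on them. So, for either sign,
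\begin{equation}\label{dyadic}
J(K,\eps)\ge\frac1{9\tau}\,\min\{h_*(t)\mid t\in t_0\pm[\tau,2\tau]\}.
\end{equation}
If $N_1(\tau)<0$ or $N_1(-\tau)<0$ for some regular $\tau$, then $h_*\ge\pi/2$ on one of these intervals, and \eqref{dyadic} proves the lemma.

Otherwise $E_1$ and $N_1$ are positive at $\pm\tau$ for every regular $\tau$. The numbers $i(\tau)$ and $j(\tau)$ of their roots of modulus less than $\tau$, counted with multiplicity, are then both even. Hence $i+j$ takes at most the $n-1$ values $0,2,\dots,2n-4$. The regular points with a given value of $i+j$ form a closed interval, on which $i$ and $j$ are constant. The points that are not regular have measure at most $(2n-3)\ln16$ with respect to $d\tau/\tau$. So, for small $\eps$, one of these intervals $[\tau_1,\tau_2]$ satisfies
\[
\tau_2/\tau_1\ge c_1\,\eps^{-1/(n-1)} .
\]

No root $w$ has modulus in $(\tau_1/4,4\tau_2)$. For $\tau\in[\tau_1,2\tau_2]$, each factor $|\tau-w|$ is therefore within a factor $2$ of $\max\{\tau,|w|\}$. Thus on this interval the positive function $\varphi(\tau):=\tau E_1(\tau)/N_1(\tau)$ is within a factor $2^{2n}$ of a constant multiple of $\tau^{1+i-j}$. The exponent $1+i-j$ is odd, and so has modulus at least one.

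With $t=t_0+\tau$, the lower bound for $h_*$ gives
\[
\frac{\tau\varphi(\tau)}{\sqrt{1-t^2}}=\tan h_*(t)\ge\rho(\tau-2\eps)\ge\frac{\rho\tau}2 .
\]
So $\varphi\ge\rho/4$ at both $\tau_1$ and $\tau_2$. Let $\tau_*=\tau_2$ if the exponent is positive, and $\tau_*=\tau_1$ if it is negative. Then $\varphi\ge c_2\rho\,\eps^{-1/(n-1)}$ on $[\tau_*,2\tau_*]$, and \eqref{dyadic} yields
\[
J(K,\eps)\ge\frac1{9\tau_*}\arctan\big(c_2\tau_*\rho\,\eps^{-1/(n-1)}\big)\ge c_3\min\{1,\rho\,\eps^{-1/(n-1)}\}.
\]
This proves the lemma. \qed

\end{document}
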